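\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Adapting to Arbitrary Distribution Shifts\\ by Randomizing the Step-Size Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamically-tuned adaptive conformal inference (DtACI) was introduced as a way of tuning the step-size of adaptive conformal inference (ACI). Its output, however, moves between parallel copies of ACI and need not follow the ACI update for any sequence of step-sizes. We ask whether its guarantee can be obtained by changing nothing but the step-size, and show that it can. We construct a randomized step-size rule whose dynamic regret on any window of length $L$ is $O(\sqrt{L(V+\log(L/\delta))})$ with probability $1-\delta$, where $V$ is the unknown size of the shift. The same rule keeps the empirical coverage on every such window within $\tilde O(L^{-1/2})$ of its target, for all data and all random draws. The regret bound holds for general convex losses in any dimension. In particular, projected gradient descent with a randomized step-size attains the minimax dynamic regret $O(\sqrt{T(1+V)})$ without knowing $V$. Finally, we determine how long the randomness must stay hidden. If the data can react to the method after $m\le T$ steps, then in dimension three and above the best step-size rule misses the minimax rate by a factor of exact order $\min\{T^{1/6},(T/m)^{1/4}\}$.
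\end{abstract}

\section{Introduction}

Suppose that pairs $(X_t,Y_t)$ arrive one at a time from a process whose distribution may change, and that before seeing $Y_t$ we must report a set that contains it with frequency $1-\alpha$. Conformal inference \citep{Vovk2005} supplies a nested family of candidate sets, indexed by a nominal miscoverage level. When the data are not exchangeable the nominal level is unreliable and has to be learned.

Adaptive conformal inference (ACI; \citealp{Gibbs2021}) does this with the recursion
\begin{equation}\label{eq:aci}
\alpha_{t+1}=\alpha_t+\gamma_t(\alpha-\err_t),
\end{equation}
where $\err_t$ indicates that the set at level $\alpha_t$ missed $Y_t$ and the step-size $\gamma_t$ is constant. The right constant depends on the speed of the shift. To remove this dependence, \citet{Gibbs2022} proposed dynamically-tuned ACI (DtACI), building on \citet{Gradu2020}. On every window of a chosen length $L$, its regret in the pinball loss is $O(\sqrt{L(V+\log L)})$ against any sequence of levels with total variation $V$.

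DtACI is described as tuning the step-size, but no tuned step-size is ever applied to the level that it reports. It runs one copy of ACI for each candidate step-size and then samples or averages the copies. The result need not satisfy (\ref{eq:aci}) for any $\gamma_t\ge0$. For example, resampling can raise the level immediately after a miss. This has a cost, because the assumption-free coverage guarantee of ACI comes from summing (\ref{eq:aci}). That argument survives changes in the step-size \citep{ABB2024}, but it does not apply to jumps between trajectories.

In this article we ask whether the step-size can really be tuned: is there a way of choosing $\gamma_t$ so that (\ref{eq:aci}) itself has the guarantee of DtACI? We show that there is. Our rule matches the regret bound of DtACI with high probability and also controls the empirical coverage on every window. It continues to work when the level depends linearly on a feature vector, and indeed for any Lipschitz convex losses on a bounded convex set. To our knowledge, it is the first step-size rule under which projected gradient descent attains the minimax dynamic regret for all path lengths at once. The rule is randomized. Whereas the randomness of DtACI can be removed by averaging, we show that ours is in general unavoidable, and we find the exact trade-off that results when the data can react to it after a delay.

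\section{Methodology}

\subsection{Adaptive conformal inference}

Fix $\alpha\in(0,1)$. At time $t$ we have sets $\hat C_t(\beta)$ that shrink as $\beta$ grows, with $\hat C_t(\beta)=\R$ for $\beta\le0$ and $\hat C_t(\beta)=\emptyset$ for $\beta\ge1$. As in \citet{Gibbs2022}, define
\[
\beta_t:=\sup\{\beta:Y_t\in\hat C_t(\beta)\}\in[0,1],\qquad
\ell(\beta,a):=\alpha(\beta-a)-\min\{0,\beta-a\}.
\]
We allow the level to depend on features, in the manner of \citet{Ramalingam2025} and \citet{AJT2025}. Let $K$ be the closed unit ball of $\R^d$, let $\Pi$ be the Euclidean projection onto $K$, and let $\phi_t\in K$ be a feature vector. A parameter $\theta\in K$ gives the level $\alpha+\ip{\theta}{\phi_t}$. Put
\[
f_t(\theta):=\ell(\beta_t,\alpha+\ip{\theta}{\phi_t}),\qquad
g_t(\theta):=\big(\one\{Y_t\notin\hat C_t(\alpha+\ip{\theta}{\phi_t})\}-\alpha\big)\phi_t .
\]
Then $f_t$ is convex and $g_t(\theta)$ is a subgradient of norm at most one. ACI reports $\hat C_t(\alpha_t)$ with $\alpha_t:=\alpha+\ip{\theta_t}{\phi_t}$, where
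\begin{equation}\label{eq:ogd}
\theta_1=0,\qquad \theta_{t+1}=\Pi\big(\theta_t-\gamma_tg_t(\theta_t)\big).
\end{equation}

We call $d=1$, $\phi_t\equiv1$ the \emph{scalar case}. Here, if $0\le\gamma_t\le1$, the projection is never active and (\ref{eq:ogd}) is exactly (\ref{eq:aci}). Indeed, a step raises $\theta_t$ by at most $\alpha$, and only when $\theta_t<1-\alpha$. It lowers $\theta_t$ by at most $1-\alpha$, and only when $\theta_t>-\alpha$.

For an interval $I=[r,s]$ and a comparator sequence $u_r,\dots,u_s\in K$, the dynamic regret and the path length are
\[
\Reg_I(u):=\sum_{t\in I}\big(f_t(\theta_t)-f_t(u_t)\big),\qquad
V_I(u):=\sum_{t=r+1}^s\|u_t-u_{t-1}\|.
\]

\subsection{Step-size rules}

A \emph{step-size rule} chooses $\gamma_t\ge0$ from the data up to time $t$ and its own private randomness. It may do any computation, but it can affect $\theta_t$ only through (\ref{eq:ogd}). The rules that we construct use only the data before time $t$.

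Since published forecasts can influence what is being forecast, we need to say what the data know about the rule's randomness. The data have \emph{reaction time} $m\ge1$ if, for every $t$, the triple $(\phi_t,\hat C_t,Y_t)$ is a function of $\gamma_1,\dots,\gamma_{t-m}$ and of a random element $W$ that is independent of the private randomness. When $m=1$ the data may depend on the current iterate $\theta_t$. A data stream that is unaffected by our predictions, however it is generated, has reaction time $m$ for every $m$. We call such a stream \emph{exogenous}.

\subsection{Randomly-tuned adaptive conformal inference}

Fix candidate step-sizes $\lambda_0<\lambda_1<\dots<\lambda_k\le1/2$, each an integer power of two. Like DtACI, we run an expert $\theta_t^i$ that follows (\ref{eq:ogd}) with the constant step-size $\lambda_i$. We use the experts only to gather evidence. For $1\le i\le k$, the evidence at time $t$ for $\lambda_i$ over $\lambda_{i-1}$ is
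\begin{equation}\label{eq:evidence}
a_t^i:=f_t(\theta_t^{i-1})-f_t(\theta_t^i)+b_t^i-b_{t+1}^i+3\lambda_i,
\qquad
b_t^i:=\frac{\|\theta_t^i-\theta_t^{i-1}\|^2}{2(\lambda_i-\lambda_{i-1})}.
\end{equation}
We will see that the correction terms make $a_t^i$ nonnegative.

Each index $1\le i\le k$ has a \emph{gate}, which is open with a probability $q_t^i$ that grows with the evidence. For gate $i$, time is cut into \emph{epochs} of length $n_i$. The gate uses one uniform random variable per epoch, and its probability is roughly halved between epochs. The step-size is set by the highest open gate, except that it is not allowed to fall abruptly. We call the procedure randomly-tuned ACI (RtACI, Algorithm \ref{alg:rtaci}). All of its parameters are determined by the candidate step-sizes:
\[
\eta:=\frac{\lambda_0}{150},\qquad
\kappa:=\lambda_0\log\frac1{\lambda_0},\qquad
n_i:=\frac1{\lambda_0\lambda_i},\qquad
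\sigma_i:=\Big(\frac{\lambda_0}{\lambda_i}\Big)^2 .
\]

\begin{algorithm}
\KwData{Powers of two $\lambda_0<\dots<\lambda_k\le1/2$.}
$\gamma_0\leftarrow2\lambda_0$; $\theta_1\leftarrow0$; $\theta_1^i\leftarrow0$ for $0\le i\le k$; $q_1^i\leftarrow\sigma_i$ for $1\le i\le k$\;
\For{$t=1,2,\dots$}{
For each $i\ge1$ such that $n_i$ divides $t-1$, draw a fresh $U^i\sim\mathrm{Unif}(0,1)$\;
$o_t^i\leftarrow\one\{U^i\le q_t^i\}$ for $1\le i\le k$\;
$J_t\leftarrow\max(\{0\}\cup\{i:o_t^i=1\})$\;
Define $\gamma_t$ by $1/\gamma_t=\min\{1/(2\lambda_{J_t}),\ 1/\gamma_{t-1}+\kappa\}$\;
Output $\alpha_t=\alpha+\ip{\theta_t}{\phi_t}$ and observe $Y_t$\;
$\theta_{t+1}\leftarrow\Pi(\theta_t-\gamma_tg_t(\theta_t))$\;
$\theta^i_{t+1}\leftarrow\Pi(\theta^i_t-\lambda_ig_t(\theta^i_t))$ for $0\le i\le k$\;
\For{$i=1,\dots,k$}{
$\bar q_t^i\leftarrow\min\{1,q_t^i\exp(\eta a_t^i)\}$\;
$q_{t+1}^i\leftarrow\bar q_t^i/2+\sigma_i$ if $n_i$ divides $t$, and $q_{t+1}^i\leftarrow\bar q_t^i$ otherwise\;
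}}
\caption{RtACI.}\label{alg:rtaci}
\end{algorithm}

Note that $2\lambda_{J_t}\le\gamma_t\le1$, and that the experts and the probabilities $q_t^i$ are functions of the data alone.

\subsection{Comparison to existing methods}

A constant step-size $\gamma$ has dynamic regret $O((1+V)/\gamma+\gamma T)$ over $T$ steps \citep{Zinkevich2003}. The usual choice $\gamma=T^{-1/2}$ therefore gives $O((1+V)\sqrt T)$. Restarting schemes improve on this for a comparator whose path length can be observed \citep{Jadbabaie2015}. The minimax rate $\sqrt{T(1+V)}$ against all comparators was obtained by \citet{Zhang2018}, and versions of it now hold on all intervals and with movement costs \citep{Zhang2022,Jacobsen2026}. These three methods combine the iterates of several learners.

In conformal inference, \citet{Zaffran2022} and \citet{Bhatnagar2023} also aggregate experts, while \citet{Liu2026} replace (\ref{eq:aci}) by a portfolio algorithm. The coverage bound of DtACI vanishes only when its learning rate and mixing parameter are sent to zero, and that of the strongly adaptive method of \citet{Bhatnagar2023} depends on the smoothness of its weights. Closest to our question are \citet{ABB2024}. They bound the coverage of ACI for arbitrary step-sizes and experiment with resetting the step-size at detected changes, but give no dynamic regret bound for this rule.

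One could treat the choice of step-size as an experts problem with switching costs, for which random thresholds are a standard tool \citep{Kalai2005,Geulen2010}. The difficulty is that our iterate cannot jump to a newly selected expert. One switch can cost order $1/\lambda_0\approx\sqrt L$, and with this cost the generic regret bound is of order $L^{3/4}$. We do better because the evidence (\ref{eq:evidence}) has one sign. The gates combine several known devices: the exponential threshold of randomized ski rental \citep{Karlin1994}, a small initial weight that protects a default expert \citep{EvenDar2008}, a floor on the weights \citep{Herbster1998}, a chain of two-way comparisons across scales \citep{Daniely2019,Zhang2022}, and fresh randomness to obtain tail bounds \citep{Altschuler2018}.

Lower bounds for other restricted classes of algorithms appear in \citet{Streeter2010} and \citet{Jacobsen2022}. In bandit problems, \citet{Qian2026} find that the compatibility of optimal static and dynamic regret depends on whether the data react to the learner. Section \ref{sec:random} gives a separation of this kind under full information, caused only by the form of the update.

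\section{Coverage properties of RtACI}

We first bound the dynamic regret of RtACI and then turn to its coverage. The section ends with the question of whether randomness is needed. Proofs are in the Appendix.

\subsection{Dynamic regret of RtACI}\label{sec:regret}

Our starting point is that gradient descent can keep up with any slower copy of itself, wherever the two are started.

\begin{lemma}\label{lem:compare}
Let $x,y\in K$ and $\gamma\ge2\lambda>0$. Put $x'=\Pi(x-\gamma g_t(x))$ and $y'=\Pi(y-\lambda g_t(y))$. Then
\[
f_t(x)-f_t(y)\le\frac{\|x-y\|^2-\|x'-y'\|^2}{2(\gamma-\lambda)}+3\gamma .
\]
Moreover, $0\le a_t^i\le10$ for all $t$ and $i$.
\end{lemma}

It follows that $\sigma_i\le q_t^i\le1$, that $q_t^i$ is nondecreasing within an epoch, and that a gate which opens stays open until its epoch ends.

Fix an interval $I=[r,s]$. Let $O_i$ be the number of epochs in which gate $i$ is open at some time in $I$. The evidence that the gate gathers and misses is, respectively,
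\[
G_i:=\sum_{t\in I}o_t^ia_t^i,\qquad M_i:=\sum_{t\in I}(1-o_t^i)a_t^i .
\]
The next lemma splits the regret against an expert into one term per gate. Each opening has a fixed price.

\begin{lemma}\label{lem:split}
For every realization and every $0\le j\le k$,
\[
\sum_{t\in I}\big(f_t(\theta_t)-f_t(\theta_t^j)\big)\le12\lambda_0|I|+\frac{12}{\lambda_0}
+\sum_{i=1}^j\Big(\frac{36O_i}{\lambda_0}+M_i\Big)
+\sum_{i=j+1}^k\Big(\frac{36O_i}{\lambda_0}-G_i\Big).
\]
\end{lemma}

Thus the gates up to $j$ must not miss much, and the gates above $j$ must pay for themselves. To see why they might, suppose that $q_t^i$ rises from $q^-$ to $q^+$ during an epoch. The gate opens with probability about $q^+$ and gathers about $(q^+-q^-)/\eta$ on average. Because of the halving, $q^-$ averages about half of $q^+$ over many epochs. An opening therefore earns about $1/(2\eta)$, which exceeds its price.

\begin{lemma}\label{lem:gates}
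Suppose that $|I|\le L$ and $\lambda_0^2L\ge1$.
\begin{enumerate}
\item[(a)] For every realization and every $1\le i\le k$, we have $36O_i/\lambda_0+M_i\le450\lambda_iL$.
\item[(b)] If the data have reaction time $m\ge n_1$, then for every $0\le j\le k$,
\[
\E\exp\Big(\eta\sum_{i=j+1}^k\Big(\frac{36O_i}{\lambda_0}-G_i\Big)\Big)\le\exp\big(k\one\{r>1\}+2\lambda_0^2L\big).
\]
\end{enumerate}
\end{lemma}

Together these lemmas give our main result.

\begin{theorem}\label{thm:main}
Suppose that $\lambda_0^2L\ge1$ and, if $k\ge1$, that the data have reaction time $m\ge1/(\lambda_0\lambda_1)$. For every interval $I=[r,s]$ of length at most $L$, there is a random variable $\Xi$ with $\E e^{\Xi}\le1$ such that, simultaneously for all comparators $u$,
\[
\Reg_I(u)\le\min_{0\le j\le k}\Big\{\frac{2(1+V_I(u))}{\lambda_j}+1400\lambda_jL\Big\}
+\frac{150}{\lambda_0}\big(k\one\{r>1\}+\Xi\big).
\]
\end{theorem}

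Here $\E\,\Xi\le0$ by Jensen's inequality, and $\Xi\le\log(1/\delta)$ with probability at least $1-\delta$ by Markov's inequality. Take the \emph{full grid}, consisting of all powers of two from $\lambda_0$ to $1/2$. Then $k=O(\log L)$. Since $V_I(u)\le2L$, the grid contains a value within a constant factor of $\max\{\lambda_0,\sqrt{V_I(u)/L}\}$. This gives the following two bounds.

\begin{corollary}\label{cor:rates}
Let the data be exogenous and use the full grid.
\begin{enumerate}
\item[(a)] Let $\delta\le1/2$ and $L\ge16\log(L/\delta)$, and let $\lambda_0$ be $\sqrt{\log(L/\delta)/L}$ rounded up to a power of two. On each interval $I$ of length $L$, with probability at least $1-\delta$, all comparators satisfy
\[
\frac1L\Reg_I(u)\le O\Big(\sqrt{\frac{\log(L/\delta)}L}\Big)+O\Big(\sqrt{\frac{V_I(u)}L}\Big).
\]
\item[(b)] Let $T\ge16$, and let $\lambda_0$ be $T^{-1/2}$ rounded up to a power of two. For every $V\ge0$ and every comparator with path length at most $V$,
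\[
\E\,\Reg_{[1,T]}(u)\le O\big(\sqrt{T(1+V)}\big).
\]
\end{enumerate}
The implied constants are universal.
\end{corollary}

Part (a) is the bound that \citet{Gibbs2022} prove for DtACI. Taking $\delta/T$ in place of $\delta$ makes it hold on all windows up to time $T$ at once. Part (b) is the minimax rate of \citet{Zhang2018}, with no logarithmic factor.

The proofs use only that $K$ is closed and convex with diameter at most two, and that $f_t$ is convex with subgradients of norm at most one. Theorem \ref{thm:main} therefore applies to online convex optimization in general. Its constants are large. We have not optimized them, and we make no claim about empirical performance.

\subsection{Bounds on the short-term coverage}

Consider the scalar case with exogenous data. Suppose that, given the past data, $\beta_t$ has a density that is at least $p>0$ on $[0,1]$. Let $\alpha_t^*$ be its conditional $\alpha$-quantile, which is the level with conditional coverage exactly $1-\alpha$. By Proposition 3.1 of \citet{Gibbs2022}, the conditional expected loss of any level $a\in[0,1]$ exceeds that of $\alpha_t^*$ by at least $p(a-\alpha_t^*)^2/2$.

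Let $\tilde\alpha_t$ be $\alpha_t$ clipped to $[0,1]$. Clipping leaves the prediction set unchanged and does not increase the loss. Use the grid of Corollary \ref{cor:rates}(a) with $\delta=1/2$, and take expectations in Theorem \ref{thm:main} with $u_t=\alpha_t^*-\alpha$. On every interval $[r,s]$ of length $L$ we obtain
\[
\frac p{2L}\sum_{t=r}^s\E(\tilde\alpha_t-\alpha_t^*)^2\le
O\Big(\sqrt{\frac{\log L}L}\Big)+O\Big(\sqrt{\frac1L\sum_{t=r+1}^s\E|\alpha_t^*-\alpha_{t-1}^*|}\Big).
\]
So RtACI tracks the optimal level at the rate established for DtACI.

\subsection{Bounds on the empirical coverage}\label{sec:coverage}

Because RtACI follows (\ref{eq:aci}), it also has a guarantee that needs no density and no restriction on the reaction time. The argument is the summation by parts of \citet[Theorem 2]{ABB2024}.

\begin{theorem}\label{thm:coverage}
In the scalar case, for every data sequence, every realization of the uniforms and every interval $I$,
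\[
\Big|\frac1{|I|}\sum_{t\in I}\err_t-\alpha\Big|\le\frac1{\lambda_0|I|}+2\lambda_0\log\frac1{\lambda_0}.
\]
\end{theorem}

With $\lambda_0$ of order $\sqrt{\log L/L}$, the right side is $O(L^{-1/2}\log^{3/2}L)$ on every interval of length at least $L$. The same quantity bounds the long-term bias. One choice of parameters thus gives both local regret and local coverage.

\subsection{Removing randomness in the choice of step-size}\label{sec:random}

In the scalar case, and if only regret is of interest, a deterministic rule is available. It suffices to take the step-size equal to the distance from a good target.

\begin{proposition}\label{prop:scalar}
In the scalar case, let $\bar\alpha_t\in[0,1]$ be any sequence and set $\gamma_t=|\alpha_t-\bar\alpha_t|$. On every interval $I$,
\[
\sum_{t\in I}\ell(\beta_t,\alpha_t)\le2+\sum_{t\in I}\big(\ell(\beta_t,\bar\alpha_t)+|\bar\alpha_{t+1}-\bar\alpha_t|\big).
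\]
\end{proposition}

For $1$-Lipschitz convex losses on $[0,1]$, \citet[Section 3.3]{Zhang2022} give a deterministic algorithm whose loss plus movement on any $I\subseteq[1,T]$ exceeds the loss of any comparator of path length $V$ by $O(\sqrt{|I|(1+V)\log T})$. Using its output as $\bar\alpha_t$ transfers this bound to ACI. The argument gives no analogue of Theorem \ref{thm:coverage}.

With features the situation is different. Fix a horizon $T$ and a step-size rule. Let $\cR_m(V)$ be the supremum of $\E\,\Reg_{[1,T]}(u)$ over data with reaction time $m$ and over comparators, possibly random, with path length at most $V$. The next theorem identifies the best achievable curves $V\mapsto\cR_m(V)$ up to constants. Define
\[
F_m(R,V):=\min\Big\{T,\ R+\sqrt{TV}+\frac TR\min\Big\{V,\frac Tm\Big\}\Big\}.
\]

\begin{theorem}\label{thm:frontier}
There are a universal constant $C$ and a constant $c>0$ depending only on $\alpha$ such that the following hold for all $1\le m\le T$.
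\begin{enumerate}
\item[(a)] For every $d$ and every $R\in[\sqrt T,T]$, RtACI with a suitable grid satisfies $\cR_m(V)\le CF_m(R,V)$ for all $V\ge0$.
\item[(b)] If $d\ge3$, every step-size rule has $R:=\cR_m(0)\ge c\sqrt T$ and satisfies $\cR_m(V)\ge cF_m(R,V)$ for all $V\ge0$.
\end{enumerate}
\end{theorem}

The lower bound uses a gradient that rotates in a plane. No choice of step-sizes can keep profiting from the rotation without erasing what has been learned in a third direction. Data that see this happen can charge for the relearning. Doing so takes a long time, so it is effective only if the data know when to start.

\begin{corollary}\label{cor:price}
For $d\ge3$ and $1\le m\le T$, up to constants depending only on $\alpha$,
\[
\inf_{\text{rules}}\ \sup_{0\le V\le T}\frac{\cR_m(V)}{\sqrt{T(1+V)}}\asymp\min\Big\{T^{1/6},\Big(\frac Tm\Big)^{1/4}\Big\}.
\]
Over deterministic rules the infimum is of order $T^{1/6}$, even for exogenous data, and a constant step-size attains this order.
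\end{corollary}

By this measure, deterministic tuning gains nothing over a constant step-size, while randomized tuning on exogenous data loses nothing to expert aggregation. The proof of the lower bound does not cover $d=2$.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:regret}}

Since $\lambda_i\ge2\lambda_{i-1}$, we have $\sum_{i\le j}\lambda_i\le2\lambda_j$, $\sum_{i\ge1}1/\lambda_i\le1/\lambda_0$ and $0\le b_t^i\le4/\lambda_i$. We will also use the following form of summation by parts. If $0\le D_t\le D$ and $w_t\ge0$, then
\begin{equation}\label{eq:abel}
\sum_{t=r}^sw_t(D_t-D_{t+1})\le D\Big(w_r+\sum_{t=r+1}^s(w_t-w_{t-1})_+\Big).
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:compare}}
\begin{proof}
Convexity gives $\ip{g_t(y)}{x-y}\le f_t(x)-f_t(y)\le\ip{g_t(x)}{x-y}$. Since $\Pi$ is nonexpansive,
\begin{align*}
\|x'-y'\|^2&\le\|x-y\|^2-2\gamma\ip{g_t(x)}{x-y}+2\lambda\ip{g_t(y)}{x-y}+(\gamma+\lambda)^2\\
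&\le\|x-y\|^2-2(\gamma-\lambda)\big(f_t(x)-f_t(y)\big)+(\gamma+\lambda)^2 .
\end{align*}
The first claim follows because $(\gamma+\lambda)^2/(2(\gamma-\lambda))\le9\gamma/4$. Applying it to experts $i$ and $i-1$ gives $a_t^i\ge0$.

The distance between these two experts is at most $2$, and it changes by at most $3\lambda_i/2$ in one step. Its square therefore changes by at most $6\lambda_i$, so $|b_t^i-b_{t+1}^i|\le6$. Hence $a_t^i\le2+6+3/2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:split}}
\begin{proof}
Let $O=\sum_iO_i$. The times in $I$ at which gate $i$ is open form a union of $O_i$ intervals, each of length at most $n_i$. Hence $I$ splits into at most $S:=1+2O$ stretches on which $J_t$ is constant, and
\[
\Lambda:=\sum_{t\in I}\lambda_{J_t}\le\lambda_0|I|+\sum_i\lambda_in_iO_i=\lambda_0|I|+O/\lambda_0 .
\]

\emph{The sum of the step-sizes.} Consider a stretch that starts at $t_0$ and has $J_t=J$. By induction, $1/\gamma_{t_0+n}\ge\min\{1/(2\lambda_J),1+n\kappa\}$ within the stretch. So the sum of $\gamma_t-2\lambda_J$ over the stretch is at most
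\[
\sum_{n\ge0:\ 1+n\kappa<1/\lambda_0}\frac1{1+n\kappa}\le1+\frac{\log(1/\lambda_0)}\kappa\le\frac2{\lambda_0}.
\]
Therefore $\sum_{t\in I}\gamma_t\le2\Lambda+2S/\lambda_0$.

\emph{Comparison with expert $J_t$.} Within a stretch, $\gamma_t$ is nonincreasing and at least $2\lambda_J$. The weights $w_t=1/(2(\gamma_t-\lambda_J))$ are thus nondecreasing and at most $1/(2\lambda_0)$. Apply Lemma \ref{lem:compare} to $\theta_t$ and $\theta_t^J$, and then (\ref{eq:abel}) with $D_t=\|\theta_t-\theta_t^J\|^2\le4$. Summing over the stretches gives
\begin{equation}\label{eq:track}
\sum_{t\in I}\big(f_t(\theta_t)-f_t(\theta_t^{J_t})\big)\le\frac{2S}{\lambda_0}+3\sum_{t\in I}\gamma_t\le6\Lambda+\frac{8S}{\lambda_0}.
\end{equation}

\emph{Comparison of expert $J_t$ with expert $j$.} On a stretch with $J<j$, all gates above $J$ are closed. By (\ref{eq:evidence}) and $a_t^i\ge0$,
\[
f_t(\theta_t^J)-f_t(\theta_t^j)\le\sum_{i=1}^j(1-o_t^i)a_t^i+\sum_{i=J+1}^j(b_{t+1}^i-b_t^i),
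\]
and $\sum_{i>j}o_t^ia_t^i=0$. On a stretch with $J\ge j$, every open gate has index at most $J$, so
\[
f_t(\theta_t^J)-f_t(\theta_t^j)\le-\sum_{i>j}o_t^ia_t^i+6\lambda_J+\sum_{i=j+1}^J(b_t^i-b_{t+1}^i).
\]
In either case the terms in $b$ telescope over the stretch to at most $\sum_{i\ge1}4/\lambda_i\le4/\lambda_0$. Thus
\[
\sum_{t\in I}\big(f_t(\theta_t^{J_t})-f_t(\theta_t^j)\big)\le\sum_{i=1}^jM_i-\sum_{i>j}G_i+6\Lambda+\frac{4S}{\lambda_0}.
\]
Add this to (\ref{eq:track}) and use $12\Lambda+12S/\lambda_0\le12\lambda_0|I|+(12+36O)/\lambda_0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:gates}}
\begin{proof}
Let $N_i$ be the number of epochs of gate $i$ that meet $I$. Since $\lambda_0\lambda_iL\ge\lambda_i/\lambda_0\ge2$,
\begin{equation}\label{eq:counts}
N_i\le\frac L{n_i}+2\le2\lambda_0\lambda_iL,\qquad
\log\frac1{\sigma_i}=2\log\frac{\lambda_i}{\lambda_0}\le\frac{\lambda_i}{\lambda_0}\le\lambda_0\lambda_iL .
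\end{equation}
Also, because $\lambda_0\le1/2$,
\begin{equation}\label{eq:eta}
\eta\Big(\frac{36}{\lambda_0}+10\Big)\le\frac{41}{150}\le\log\frac43 .
\end{equation}
We drop the superscript $i$ when discussing a single gate.

(a) We have $\sigma_i\le q_t\le1$. Moreover $q_{t+1}=\bar q_t$ except at the end of an epoch, where $q_{t+1}\ge\bar q_t/2$. Hence
\[
\sum_{t\in I}\log(\bar q_t/q_t)\le\log(1/\sigma_i)+N_i\log2 .
\]
Each summand is nonnegative, and it equals $\eta a_t$ unless $\bar q_t=1$. An epoch contains at most one time at which the gate is closed and $\bar q_t=1$, since the gate is open for the rest of that epoch. It follows that
\[
\eta M_i\le\log(1/\sigma_i)+N_i\log2+10\eta N_i .
\]
Using $O_i\le N_i$, (\ref{eq:eta}) and (\ref{eq:counts}), we get
\[
\eta\Big(\frac{36O_i}{\lambda_0}+M_i\Big)\le\log\frac1{\sigma_i}+N_i\log\frac83\le3\lambda_0\lambda_iL .
\]
Dividing by $\eta$ proves (a).

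(b) \emph{One epoch.} Let $e=[t_1,t_2]$ be the intersection of $I$ with an epoch of one gate, and let $U$ be the uniform of that epoch. Put $q_e^-=q_{t_1}$, $q_e^+=\bar q_{t_2}$ and
\[
Z_e:=\frac{36}{\lambda_0}\one\{U\le q_{t_2}\}-\sum_{t\in e}o_ta_t .
\]
The sum of $Z_e$ over the epochs of gate $i$ is $36O_i/\lambda_0-G_i$. If $U>q_e^+$, then $Z_e=0$. We claim that
\begin{equation}\label{eq:pointwise}
\exp(\eta Z_e)\le\frac43\cdot\frac{\max\{q_e^-,U\}}{q_e^+}\qquad\text{whenever }U\le q_e^+ .
\end{equation}
Suppose first that $U\le q_{t_2}$, and let $\tau$ be the first time in $e$ at which the gate is open. Either $\tau=t_1$ or $q_{\tau-1}<U$, so $q_\tau\le\exp(10\eta)\max\{q_e^-,U\}$. Also $q_e^+\le q_\tau\exp(\eta\sum_{t\in e}o_ta_t)$. These two bounds and (\ref{eq:eta}) give (\ref{eq:pointwise}). If instead $q_{t_2}<U\le q_e^+$, then $Z_e=0$ and $U/q_e^+\ge\exp(-10\eta)\ge3/4$, so (\ref{eq:pointwise}) holds again.

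Now hold the data fixed and integrate over $U$. Since $q_e^-\le q_e^+$,
\begin{equation}\label{eq:mgf}
\E_U\exp(\eta Z_e)\le1-q_e^++\frac43\cdot\frac{(q_e^+)^2+(q_e^-)^2}{2q_e^+}\le1+\Delta_e\le\exp(\Delta_e),
\end{equation}
where $\Delta_e:=\frac23(q_e^--q_e^+/2)$.

\emph{All epochs.} Call the epochs of gate $1$ blocks. Each $n_i$ divides $n_1$, so every epoch lies in a single block. Condition on $W$ and on the uniforms drawn before a given block. Since $m\ge n_1$, this fixes the data through the end of the block, and hence every $a_t^i$, $q_t^i$ and $\Delta_e$ in it. The uniforms drawn in the block remain independent, and each $Z_e$ in the block is a function of its own uniform. Applying (\ref{eq:mgf}) one block at a time, starting from the last, gives
\[
\E\exp\Big(\sum_e(\eta Z_e-\Delta_e)\Big)\le1,
\]
where the sum is over the epochs of gates $i>j$ that meet $I$.

For consecutive epochs $e,e'$ of gate $i$ we have $q_{e'}^-=q_e^+/2+\sigma_i$. So the sum of $\Delta_e$ over this gate is at most
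\[
q_r^i+\sigma_i(N_i-1)\le\one\{r>1\}+\sigma_iN_i .
\]
By (\ref{eq:counts}), $\sum_i\sigma_iN_i\le2\lambda_0^2L\sum_{i\ge1}\lambda_0/\lambda_i\le2\lambda_0^2L$. Thus $\sum_e\Delta_e\le k\one\{r>1\}+2\lambda_0^2L$ for every realization, which proves (b).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We recall the bound of \citet{Zinkevich2003} for a single expert. Convexity and nonexpansiveness give
\[
f_t(\theta_t^j)-f_t(u_t)\le\frac{\|\theta_t^j-u_t\|^2-\|\theta_{t+1}^j-u_t\|^2}{2\lambda_j}+\frac{\lambda_j}2 .
\]
Replacing $u_t$ by $u_{t+1}$ changes a squared distance by at most $4\|u_{t+1}-u_t\|$. Summing over $I$,
\begin{equation}\label{eq:zink}
\sum_{t\in I}\big(f_t(\theta_t^j)-f_t(u_t)\big)\le\frac{2(1+V_I(u))}{\lambda_j}+\frac{\lambda_jL}2 .
\end{equation}
Next, define
\[
\Xi_j:=\eta\sum_{i>j}\Big(\frac{36O_i}{\lambda_0}-G_i\Big)-k\one\{r>1\}-2\lambda_0^2L,
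\qquad \Xi:=\log\sum_{j=0}^k2^{-j-1}e^{\Xi_j}.
\]
Lemma \ref{lem:gates}(b) gives $\E e^\Xi\le1$; when $k=0$ this is immediate. Also $\Xi_j\le\Xi+j+1$, and $j+1\le2^j\le\lambda_0\lambda_jL$. Hence, for every $j$,
\[
\sum_{i>j}\Big(\frac{36O_i}{\lambda_0}-G_i\Big)\le\frac{150}{\lambda_0}\big(k\one\{r>1\}+\Xi\big)+450\lambda_jL .
\]
In Lemma \ref{lem:split}, the first two terms sum to at most $24\lambda_jL$. By Lemma \ref{lem:gates}(a), the gates $i\le j$ contribute at most $900\lambda_jL$. Adding (\ref{eq:zink}) completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{sec:coverage}}

\subsubsection{Proof of Theorem \ref{thm:coverage}}
\begin{proof}
The projection is inactive, so $\err_t-\alpha=w_t(\theta_t-\theta_{t+1})$ with $w_t=1/\gamma_t$. By construction, $w_r\le1/(2\lambda_0)$ and $w_t-w_{t-1}\le\kappa$. Apply (\ref{eq:abel}) once with $D_t=1+\theta_t$ and once with $D_t=1-\theta_t$. Both lie in $[0,2]$, so $|\sum_{t\in I}(\err_t-\alpha)|\le1/\lambda_0+2\kappa|I|$.
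\end{proof}

\subsection{Proofs for Section \ref{sec:random}}

\subsubsection{Proof of Proposition \ref{prop:scalar}}
\begin{proof}
If $\alpha_t\in(0,1)$, then $\gamma_t\le1$. Otherwise (\ref{eq:aci}) moves $\alpha_t$ towards $\bar\alpha_t$ without passing it. In both cases the projection is inactive. Put $x_t=\alpha_t-\bar\alpha_t$ and $h_t=\err_t-\alpha$. Since $|h_t|<1$,
\[
|\alpha_{t+1}-\bar\alpha_t|=\big|x_t-|x_t|h_t\big|=|x_t|-h_tx_t .
\]
By convexity and the triangle inequality,
\[
\ell(\beta_t,\alpha_t)-\ell(\beta_t,\bar\alpha_t)\le h_tx_t\le|x_t|-|x_{t+1}|+|\bar\alpha_{t+1}-\bar\alpha_t| .
\]
Sum over $I$ and use $|x_t|\le2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:frontier}(a)}
\begin{proof}
The regret never exceeds $2T$, so we may assume $R\le T/8$. Let $\lambda_0$ be $R/T$ rounded up to a power of two. Then $\lambda_0\le1/8$ and $\lambda_0^2T\ge1$. Let $\lambda$ be $\max\{2\lambda_0,1/(\lambda_0m)\}$ rounded up to a power of two, so that $\lambda T=O(R+T^2/(Rm))$. The grid consists of $\lambda_0$ and all powers of two in $[\lambda,1/2]$, if there are any.

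Theorem \ref{thm:main} applies with $I=[1,T]$ and $L=T$. Taking expectations with $j=0$ gives $\cR_m(V)=O(R+TV/R)$. We also have
\[
\cR_m(V)=O\big(\lambda T+\sqrt{T(1+V)}\big)=O\big(R+\sqrt{TV}+T^2/(Rm)\big).
\]
This is trivial if $\lambda>1/2$ or $V>T$. Otherwise it follows by choosing $\lambda_j$ within a constant factor of $\max\{\lambda,\sqrt{(1+V)/T}\}$. The minimum of these two bounds and $2T$ is $O(F_m(R,V))$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:frontier}(b)}
\begin{proof}
We specify the data through $(\phi_t,\beta_t)$. Any value of $\beta_t\in[0,1]$ is realized by taking $Y_t=1-\beta_t$ and $\hat C_t(\beta)=(-\infty,1-\beta]$ for $0<\beta<1$. Let $e_1,e_2,e_3$ be the first three coordinate vectors, and write $x_t=\ip{\theta_t}{e_1}$ and $z_t=\ip{\theta_t}{e_3}$. The constants $c_0,c_1,c_2>0$ below depend only on $\alpha$.

Clearly $\cR_m(V)\ge R$. It suffices to obtain each of the other two terms in $F_m$, truncated at $T$.

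\medskip
\emph{Step 1: the term $\sqrt{TV}$.} This is the usual block argument \citep{Zhang2018}. Take $\phi_t=e_1$, and let the $\beta_t$ be independent, equal to $0$ with probability $\alpha$ and to $1$ otherwise. Every level has expected loss at least $\alpha(1-\alpha)$. Over $h$ steps, the better of the levels $0$ and $1$ in hindsight has expected loss
\[
\alpha(1-\alpha)h-\tfrac12\E|\mathrm{Bin}(h,\alpha)-\alpha h| .
\]
The last expectation is at least a constant times $\sqrt h$, by the inequality $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$. Split $[1,T]$ into $\min\{T,\lfloor V\rfloor+1\}$ nearly equal blocks, and use the better level on each. This comparator has path length at most $V$, so
\[
\cR_m(V)\ge c_0\min\{T,\sqrt{T(1+V)}\}.
\]
In particular, $R\ge c_0\sqrt T$.

\medskip
\emph{Step 2: the construction.} Set
\[
\rho:=\tfrac12\min\{\alpha,1-\alpha\},\qquad c_1:=\min\{c_0^2,\rho^4/1690\},\qquad n:=\lfloor c_1T/R\rfloor .
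\]
If $n<3$, then $R>c_1T/3$ and there is nothing left to prove. So assume $n\ge3$, and note that $n\le R$. Define
\[
A:=\Big\lceil\frac{12n}{\rho^2}\Big\rceil,\qquad
B:=\Big\lfloor\frac T{2A^2}\Big\rfloor,\qquad
N:=\Big\lfloor\min\Big\{\frac V{10},\frac T{2(n+m)}\Big\}\Big\rfloor .
\]
Since $A\le13n/\rho^2$ and $T\ge nR/c_1$, we have $T/(2A^2)\ge5R/n$. Hence
\begin{equation}\label{eq:B}
B\ge2(1+R/n).
\end{equation}

Let $P_0,P_1,\dots,P_n=P_0$ be the vertices of a regular $n$-gon with unit sides, centred at the origin in the span of $e_1$ and $e_2$. Its edges $v_h:=P_h-P_{h-1}$ satisfy
\[
\ip{P_h}{v_h}=\tfrac12,\qquad\|P_h\|=\frac1{2\sin(\pi/n)}\le\frac n4,\qquad\|v_{h+1}-v_h\|\le\frac{2\pi}n .
\]
The data consist of cycles, each made up of the following phases.
\begin{enumerate}
\item \emph{Rotation.} For $h=1,\dots,n$, take $\phi_t=\rho v_h$ and $\beta_t=0$.
\item \emph{Pause.} For $m$ steps, take $\phi_t=0$ and $\beta_t=0$. The iterate does not move and no regret accrues.
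\item \emph{Test.} If now $z_t\le1/2$, the cycle is \emph{flagged}, and for $A^2$ further steps we take $\phi_t=\rho(\xi_te_1+e_3/A)$ and $\beta_t=\alpha+\rho/A$. Here the $\xi_t$ are independent uniform signs.
\end{enumerate}
We stop after $N$ cycles or $B$ flagged cycles, whichever comes first, and pause until time $T$. The cycles take at most $N(n+m)+BA^2\le T$ steps. Because of the pauses, the data have reaction time $m$. Let $H$ be the number of flagged cycles. We first bound the regret against the constant comparator $e_3$.

\medskip
\emph{Step 3: rotations yield little.} During a rotation every $\theta\in K$ gives a positive level. So $g_t(\theta)=(1-\alpha)\rho v_h$ and
\begin{equation}\label{eq:linear}
f_t(\theta)-f_t(e_3)=(1-\alpha)\rho\ip{\theta}{v_h}.
\end{equation}
In particular, the rotation of a flagged cycle contributes at least $-n$ to the regret.

A rotation step has the form $\theta_{t+1}=(\theta_t-s_tv_h)/\mu_t$, with $s_t\ge0$ and $\mu_t\ge1$. Thus
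\[
\mu_t\ip{\theta_{t+1}}{P_h}=\ip{\theta_t}{P_h}-s_t/2\le\ip{\theta_t}{P_{h-1}}+\ip{\theta_t}{v_h},
\]
and so
\begin{equation}\label{eq:rotate}
\ip{\theta_t}{v_h}\ge\ip{\theta_{t+1}}{P_h}-\ip{\theta_t}{P_{h-1}}-(\mu_t-1)n/4 .
\end{equation}
Consider a maximal run of consecutive unflagged cycles. Each rotation step in the run has $z_{t+1}=z_t/\mu_t$. The third coordinate is at most $1$ at the start of the run and exceeds $1/2$ at its end. Therefore $\sum_t(\mu_t-1)\le\prod_t\mu_t-1\le1$ over the run. Since $P_n=P_0$, the bound (\ref{eq:rotate}) telescopes over the whole run to at least $-3n/4$. So each run contributes at least $-n$ to the regret, however long it is. There are at most $H+1$ runs, and so all rotations together contribute at least $-n(2H+1)$.

\medskip
\emph{Step 4: tests are costly.} During a test, $f_t(e_3)=0$ and
\[
f_t(\theta_t)\ge2\rho|\alpha_t-\beta_t|=2\rho^2\big|\xi_tx_t-(1-z_t)/A\big| .
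\]
Given the past, the right side has expectation $2\rho^2y_t$, where $y_t:=\max\{|x_t|,(1-z_t)/A\}$.

A test step has the form $\theta_{t+1}=(\theta_t+s_t(\xi_te_1+e_3/A))/\mu_t$, with $s_t\in\R$ and $\mu_t\ge1$. Eliminating $s_t$ gives $z_{t+1}=z_t/\mu_t+\xi_t(x_{t+1}-x_t/\mu_t)/A$, whence
\[
(z_{t+1})_+\le(z_t)_++(|x_t|+|x_{t+1}|)/A .
\]
A test starts with $z_t\le1/2$. If $z_t>3/4$ at one of its steps, then $\sum|x_t|\ge A/8$ over the test. If not, then $\sum(1-z_t)/A\ge A/4$. So $\sum y_t\ge A/8$ over every test. The tests therefore contribute at least $(\rho^2A/4)\E H\ge3n\E H$ to the expected regret. With Step 3,
\begin{equation}\label{eq:static}
R\ge\E\,\Reg_{[1,T]}(e_3)\ge n(\E H-1).
\end{equation}

\medskip
\emph{Step 5: the moving comparator.} By (\ref{eq:static}), (\ref{eq:B}) and Markov's inequality, $H<B$ with probability at least $1/2$. On this event all $N$ cycles take place. Let $u_t=-v_h$ during rotations, and $u_t=e_3$ at all other times. The path length of $u$ is at most $(2\pi+2\sqrt2)N\le V$. By (\ref{eq:linear}), its loss is smaller than that of $e_3$ by $(1-\alpha)\rho n$ in each cycle. Using the second inequality in (\ref{eq:static}),
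\[
\cR_m(V)\ge\tfrac12(1-\alpha)\rho\,nN-n .
\]
Since $n\le R\le\cR_m(V)$, it follows that
\[
3\cR_m(V)\ge\tfrac12(1-\alpha)\rho\,n(N+1)\ge\tfrac12(1-\alpha)\rho\min\Big\{\frac{nV}{10},\frac T4,\frac{nT}{4m}\Big\}.
\]
Finally $n\ge c_1T/(2R)$, so $\cR_m(V)\ge c_2\min\{T,(T/R)\min\{V,T/m\}\}$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:price}}
\begin{proof}
Write $R=Q\sqrt T$ and $V^*=\min\{R,T/m\}$. The last term in $F_m$, truncated at $T$, equals $(T/R)\min\{V,V^*\}$. Hence, for $c\sqrt T\le R\le2T$,
\[
\sup_{0\le V\le T}\frac{F_m(R,V)}{\sqrt{T(1+V)}}\asymp Q+\frac{\sqrt{V^*}}Q
=Q+\min\Big\{\frac{T^{1/4}}{\sqrt Q},\frac{\sqrt{T/m}}Q\Big\}.
\]
The right side is at least $\min\{T^{1/6},(T/m)^{1/4}\}$ for every $Q$. It is at most twice this value when $Q$ equals it. The first claim now follows from Theorem \ref{thm:frontier}.

The step-sizes of a deterministic rule are functions of the data. So for such a rule any data with reaction time $1$ are functions of $W$ alone, and hence exogenous. The lower bound for $m=1$ therefore applies. Conversely, by (\ref{eq:zink}) the constant step-size $T^{-1/3}$ has regret
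\[
O\big(T^{2/3}+\min\{T,T^{1/3}(1+V)\}\big)=O\big(T^{2/3}\sqrt{1+V}\big).\qedhere
\]
\end{proof}

\end{document}
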